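# The Hypervolume Complexity Exponent of Multiobjective Mixed Integer Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many single-objective subproblems are needed to enclose the nondominated set of a mixed integer convex problem. The number $m\ge2$ of objectives and the number $d$ of integer variables are fixed, and the objective values are scaled to $[0,1]$. For a guaranteed hypervolume gap $\varepsilon$ the worst-case number is $\varepsilon^{-\alpha+o(1)}$, where
$$\alpha=\sum_{l=1}^{d+m-1}2^{-\lceil l/(m-1)\rceil}<m-1 .$$
A randomized algorithm attains this bound in expectation, regardless of the ranges of the integer variables and the number of continuous variables. Each subproblem returns a solution together with valid inequalities that certify it, and only subproblems are counted. For enclosures of width $\varepsilon$ and $d\ge m$, we show that the optimal exponent lies below $m-1$ by an amount between $\frac13\,2^{-d/(m-1)}$ and $4\cdot2^{-d/(m-1)}$.

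**Key Words:** Multiobjective Optimization, Mixed Integer Convex Programming, Oracle Complexity

**Mathematics subject classifications (MSC 2020):** 90C11, 90C29, 90C60, 52A27

## 1 Introduction

We consider problems with several convex objectives in which some variables must be integer:
$$\min\ (f_1(x),\dots,f_m(x))^T\quad\text{s.t.}\quad g(x)\le0,\quad x\in B,\quad x_i\in\mathbb Z\ \ \forall i\in I.\tag{MOMIC}$$
Here $B\subseteq\mathbb R^n$ is a compact box, the components of $f$ and $g$ are convex and continuous, $m\ge2$, and $d:=|I|$. We assume that the problem is feasible and that $f$ maps the feasible points into $[0,1]^m$.

The nondominated set is usually infinite, so algorithms enclose it by solving a sequence of single-objective subproblems. The cost of accuracy $\varepsilon$ is understood in two extreme cases. Without any convexity, a grid of order $\varepsilon^{-(m-1)}$ reference points suffices. Without integer variables, one approximates a convex set, and the order is $\varepsilon^{-(m-1)/2}$ [5, 11]. Problem (MOMIC) lies between these cases. Its nondominated set is assembled from convex *patches*, one for each integer assignment, and a single integer variable can produce arbitrarily many of them.

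De Santis, Eichfelder, Niebling and Rocktäschel [8] gave a branch-and-bound method for (MOMIC) based on linear outer approximations, and proved its correctness. They observed that scalarization methods normally discard what earlier subproblems revealed, and they named the choice of the scalarization parameters as an open challenge.

Later methods work patch by patch. Eichfelder and Warnow [13] compute enclosures of prescribed width, and Lammel, Küfer and Süss [16] bound the error of a patchwise sandwich method. For two objectives, Diessel [9] reaches a prescribed hypervolume gap in a number of steps comparable to the least number of patches needed. In the worst case, no patchwise description beats the grid once $d\ge m-1$: the points of a grid of mesh about $\varepsilon$ on a simplex are separate patches. For the information complexity of the single-objective problem we refer to [3], and for a comparison of volume and width as quality measures to [19].

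We show that convexity *across* patches beats the grid for every fixed $d$, and for the hypervolume we determine by how much. Write $d=q(m-1)+s$ with $0\le s<m-1$. The optimal exponent is
$$\alpha=\sum_{l=1}^{d+m-1}2^{-\lceil l/(m-1)\rceil}=(m-1)-\frac{2(m-1)-s}{2^{q+2}}\tag{1}$$
(Theorems 3.10 and 4.3). It equals $(m-1)/2$ for $d=0$, and every $m-1$ further integer variables halve its distance to $m-1$. For three objectives and $d=0,1,2,3,4$ it is $1,\frac54,\frac32,\frac{13}8,\frac74$. The upper bound holds in expectation, up to a factor $\varepsilon^{-\eta}$ for any $\eta>0$, and needs no smoothness. We count subproblems, not the work spent on combining their results.

For the width we obtain an exponent of at most $m-1-\frac13 2^{-d/(m-1)}$. If $d\ge m$, the exponent is at least $m-1-4\cdot2^{-d/(m-1)}$ (Theorem 4.4). We do not determine it exactly, but we show that it can be strictly larger than $\alpha$. For $d\ge m$, methods that see only the optimal objective vectors of monotone quasiconvex scalarizations need the full exponent $m-1$ for the width (Proposition 4.5). This quantifies the loss of information pointed out in [8].

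The core of the proof is a density increment argument. Its cap decompositions go back to [5, 11], and their iterated use follows the strategy of Pham and Zakharov [17] for non-averaging sets. Integer variables have been treated one at a time with the flatness theorem before, for example in [6]. Our new ingredient is a potential, built from volumes of lattice projections, that controls both operations without a loss in the exponent. The sampling analysis follows Clarkson [7] and Gärtner and Welzl [14].

Section 2 fixes the model. Section 3 presents and analyzes the algorithm, Section 4 contains the lower bounds, and Section 5 lists open questions.

## 2 Definitions and Notations

Put $k:=m-1$ and $\tau:=2/(2\alpha+1)\in(0,1]$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on $m$, $d$ and the parameters $\eta$, $T$ introduced below. The Euclidean norm is $\|\cdot\|$, and $\mathbb B$ is the unit ball of $\mathbb R^k$. The space $\mathbb R^0$ has volume one.

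Let $e=(1,\dots,1)^T\in\mathbb R^m$ and let $A:\mathbb R^k\to e^\perp$ be a linear isometry. We identify $(u,t)\in\mathbb R^k\times\mathbb R$ with $Au+te\in\mathbb R^m$. Then
$$\Gamma:=\{(0,u,t)\in\mathbb R^d\times\mathbb R^k\times\mathbb R\mid t\ge\|u\|\}\subseteq\{0\}\times\mathbb R^m_+ .$$
For $K'\subseteq\mathbb R^d\times\mathbb R^m$ let $Y(K'):=\{y\mid (z,y)\in K'\text{ for some }z\in\mathbb Z^d\}$. The set
$$K:=\{(x_I,y)\mid x\in B,\ g(x)\le0,\ f(x)\le y\}$$
is closed and convex, and $Y:=Y(K)$ is the *upper image* of (MOMIC). Its minimal points form the nondominated set.

**Definition 2.1** *A* sandwich *is a pair of closed sets with $Y^{in}\subseteq Y\subseteq Y^{out}$. Its* hypervolume gap *is $\operatorname{vol}((Y^{out}\setminus Y^{in})\cap[0,1]^m)$. Its* width *is the infimum of all $\varepsilon\ge0$ with $(Y^{out}\cap[0,1]^m)+\varepsilon e\subseteq Y^{in}$.*

We access (MOMIC) through the subproblems
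$$\min\ t\quad\text{s.t.}\quad f(x)\le Au+te,\quad g(x)\le0,\quad x\in B,\quad x_I\in\mathbb Z^d.\tag{P$_u$}$$

**Definition 2.2** *A* call *at $u\in\mathbb R^k$ with tolerance $h\in(0,1]$ returns a feasible point $(x,t)$ of* (P$_u$) *and a polyhedron $K_u\supseteq K$ with $(u,t-h)\notin Y(K_u)$.*

Thus $K_u$ consists of valid inequalities that certify $h$-optimality, as in outer approximation [12] or in the duality theory of [2]. We include the bounds on $x_I$ in $K_u$, and we assume that the answer is a measurable function of $(u,h)$. Note that $K_u+\Gamma=K_u$ and $0\le t\le2+\|u\|$. By Doignon's theorem [10], $2^d$ inequalities suffice in addition to the bounds.

**Remark 2.3** Let $Z$ be the set of integer assignments allowed by $B$. A call can be realized by $O(2^d\log(2|Z|))$ *continuous* convex problems, as follows. Start with $t=3+\|u\|$. There is $z\in\mathbb Z^d$ such that every closed halfspace containing $z$ contains at least a $2^{-d}$ fraction of the remaining assignments [4]. Solve (P$_u$) with $x_I=z$ and update the best value $t$. Now $(z,u,t-h)\notin K$, and projecting this point onto $K$ gives a valid inequality. At the current and all smaller values of $t$, this inequality excludes a closed halfspace of assignments containing $z$. Repeat until no assignment remains.

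We use the following classical facts, with constants depending on the dimension only. See [18] for (F1)–(F3) and [15] for the flatness theorem (F4).

- **(F1)** If $D=-D\subseteq\mathbb R^\nu$ is a convex body, some centered ellipsoid lies between $D$ and $\sqrt\nu D$.
- **(F2)** A convex body $S\subseteq\mathbb R^\nu$ satisfies $\operatorname{vol}(S-S)\lesssim\operatorname{vol}S$. If $S$ contains a unit segment, its orthogonal projection along that segment has volume at most $\nu\operatorname{vol}S$.
- **(F3)** If a convex body has diameter at most one, the points at distance between $1-\rho$ and $1+\rho$ from it have volume $\lesssim\rho$ for $0<\rho<1$. This follows from Steiner's formula.
- **(F4)** If a nonempty compact convex set contains no integer point, there is a primitive integer vector $c$ such that $c^Tz$ varies by $\lesssim1$ on the set.

## 3 MOSAND: A Sampling based Sandwich Algorithm for (MOMIC)

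We keep the results of all calls in the joint space of integer variables and objectives:
$$K^{in}:=\operatorname{conv}\{(x_I,f(x))\mid x\text{ was returned}\}+(\{0\}\times\mathbb R^m_+),\qquad K^{out}:=\bigcap K_u .$$
By convexity $K^{in}\subseteq K\subseteq K^{out}$. Hence $Y(K^{in})$ and $Y(K^{out})$ form a sandwich at all times. The set $Y(K^{in})$ also contains points of patches that were never visited, and convex combinations of returned solutions attain or dominate these points.

Define the upper and lower bound functions
$$U(u):=\min\{t\mid(u,t)\in Y(K^{in})\},\qquad L(u):=\min\{t\mid(u,t)\in Y(K^{out})\}.$$
After the first call, both are finite and 1-Lipschitz. The gap $U-L$ never increases, and after a call at $u$ with tolerance $h$ it is at most $h$ at $u$.

Let $\Omega:=(\sqrt m+1)\mathbb B$ and $\gamma:=(k-\alpha)/(\alpha+\frac12)$. Fix $\eta>0$. Below, $C_\eta$ is a large constant and $c_0>0$ a small one.

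---
**Algorithm 1** `Refine`$(h,\mu)$, for $h,\mu\in(0,1]$

1. Set $N\leftarrow\lceil C_\eta(h\mu)^{-\eta}h^{-\alpha}\mu^{1/2-\alpha}\rceil$.
2. While $E:=\{u\in\Omega\mid U(u)-L(u)>3h\}$ has volume greater than $\mu$: draw $N$ independent uniform points of $E$, and call at each of them with tolerance $h$.

---
**Algorithm 2** `MOSAND`, for $\varepsilon\in(0,\frac12]$

1. Call at $u=0$ with tolerance 1.
2. *For hypervolume gap $\varepsilon$:* let $\varepsilon'$ be the largest power of two below $c_0\varepsilon/\log(1/\varepsilon)$. Run `Refine`$(h,\varepsilon'/h)$ for $h=1,\frac12,\frac14,\dots,\varepsilon'$.
3. *For width $\varepsilon$:* set $h\leftarrow\varepsilon/5$ and run `Refine`$(h,h^\gamma)$. Then, while some $u\in\sqrt m\,\mathbb B$ has $U(u)-L(u)>5h$, call at $u$ with tolerance $h$.

---

Evaluating $U$ and $L$ amounts to solving mixed integer linear problems on stored data. This does not involve $f$ or $g$ and is not counted.

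### 3.1 Upper bounds, lower bounds and independent sets

One combinatorial notion governs the progress of both bounds. For a point $p=(z_p,u_p,t_p)$ we call $z_p$ its *label*.

**Definition 3.1** *A finite set $X\subseteq\mathbb Z^d\times\mathbb R^k\times\mathbb R$ is $h$-*independent *if*
$$(u_p,t_p+h)\notin Y\big(\operatorname{conv}(X\setminus\{p\})+\Gamma\big)\quad\text{for all }p\in X.$$

Subsets of independent sets are independent. Distinct points of an independent set have distinct $u$-coordinates.

Suppose that, after some earlier calls, we call at distinct points $u_1,\dots,u_N\in\Omega$ with tolerance $h$. Let $U_{-i}$ and $L_{-i}$ be the bounds obtained from all calls except the one at $u_i$. We say that $u_i$ is *essential* if $U_{-i}(u_i)-L_{-i}(u_i)>3h$.

**Lemma 3.2** *The essential points are the $u$-coordinates of the union of two $h$-independent sets, all of whose points satisfy $|t_p|\le m+3$.*

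*Proof.* Let $(x^i,t_i)$ and $K_i$ be the answer at $u_i$. If $u_i$ is essential, then $U_{-i}(u_i)>t_i+h$ or $L_{-i}(u_i)<t_i-2h$.

For indices of the first kind, take $p_i=(x^i_I,u_i,t_i)$. These points are $h$-independent by the definition of $U_{-i}$.

For an index of the second kind, there is $z_i\in\mathbb Z^d$ such that $p_i=(z_i,u_i,t_i-2h)$ lies in $K_l$ for all $l\ne i$. Hence $K_i$ contains the convex hull of the other points of this kind, plus $\Gamma$. Since $(u_i,t_i-h)\notin Y(K_i)$, these points are $h$-independent as well. □

### 3.2 Random reference points

However one attaches integer labels to random points, no large subset fits into a small convex set. The next definition and lemma make this precise.

**Definition 3.3** *A finite set $\Sigma\subseteq\mathbb R^k$ is $(T,\sigma)$-*spread *if*
$$(\operatorname{vol}Z)^{\tau/2}\cdot\operatorname{vol}\operatorname{conv}\{(\zeta(u),u)\mid u\in\Sigma'\}\ \ge\ \sigma$$
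*for all $0\le j\le d$, all $\Sigma'\subseteq\Sigma$ with $|\Sigma'|\ge T$, and all maps $\zeta:\Sigma'\to\mathbb Z^j$ for which $Z:=\operatorname{conv}\zeta(\Sigma')$ has dimension $j$.*

**Lemma 3.4** *For every $\eta>0$ there are $T$ and $N_0$ with the following property. If $N\ge N_0$ points are drawn independently and uniformly from a set of finite volume at least $\mu$, then they are $(T,\mu N^{-1-\eta})$-spread with probability at least $15/16$.*

*Proof.* Put $\sigma=\mu N^{-1-\eta}$, and let $T>d+k+1$. Suppose that $j,\Sigma',\zeta$ violate the definition.

Choose $u_0,\dots,u_j\in\Sigma'$ such that the matrix $M$ with columns $\zeta(u_i)-\zeta(u_0)$ has maximal $\Delta:=|\det M|\in\mathbb N$. For $j=0$ put $\Delta=1$. The lattice $\Lambda:=M^{-1}\mathbb Z^j$ contains $\mathbb Z^j$ with index $\Delta$, so $|\Lambda\cap[-1,1]^j|\le3^j\Delta$. For $u\in\Sigma'$ define
$$c(u):=M^{-1}(\zeta(u)-\zeta(u_0)),\qquad v(u):=u-u_0-\sum_{i=1}^jc_i(u)(u_i-u_0).$$
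By Cramer's rule and maximality, $c(u)\in\Lambda\cap[-1,1]^j$.

Choose $k$ further points of $\Sigma'$ whose vectors $v_1,\dots,v_k$ have maximal $\omega:=|\det(v_1,\dots,v_k)|$. Almost surely $\omega>0$, because there are only countably many rational coefficient vectors. By Cramer's rule again, $\Sigma'$ is contained in
$$H:=\bigcup_{c\in\Lambda\cap[-1,1]^j}\Big(u_0+\sum_{i=1}^jc_i(u_i-u_0)+\sum_{l=1}^k[-1,1]v_l\Big).$$
The points $(\zeta(u),u)$ belonging to the $j+k+1$ chosen points span a simplex of volume $\Delta\omega/(j+k)!$. Also $\operatorname{vol}Z\ge\Delta/j!$. The violation therefore gives
$$\operatorname{vol}H\lesssim\Delta\omega\lesssim\sigma\Delta^{-\tau/2}.\tag{2}$$

The set $H$ is determined by $j$, $\Lambda$, the chosen sample points, and $k$ vectors of $\Lambda\cap[-1,1]^j$. For given $\Delta$ there are at most $\Delta^{j^2}$ lattices $\Lambda$, since $\Lambda/\mathbb Z^j$ is generated by $j$ elements of $(\Delta^{-1}\mathbb Z/\mathbb Z)^j$. So there are $\lesssim N^{d+k+1}\Delta^{d^2+k}$ choices in all.

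Fix a choice and condition on its sample points. If (2) holds, the probability that $H$ contains $T':=T-d-k-1$ other sample points is at most $(CN^{-\eta}\Delta^{-\tau/2})^{T'}$. For large $T$, the sum over all choices and all $\Delta\ge1$ converges, and it tends to zero as $N\to\infty$. □

### 3.3 Counting independent points

Fix $\eta\in(0,\tau)$. We pass repeatedly to subsets of an independent set, while keeping track of some of the integer coordinates.

A *state* consists of integers $0\le j\le d'\le d$, a number $r\ge h$, an affine function $\ell$ on $\mathbb R^{j+k}$, and an $h$-independent set $X\subseteq\mathbb Z^{d'}\times\mathbb R^k\times\mathbb R$. We write $z=(z',z'')$ with $z'\in\mathbb R^j$, and $\bar p:=(z'_p,u_p)$. We require that

- the labels of $X$ affinely span $\mathbb R^{d'}$;
- $\ell$ is 1-Lipschitz in $u$, and $|t_p-\ell(\bar p)|\le r$ for all $p\in X$.

With a state we associate the sets
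$$Z:=\operatorname{conv}\{z'_p\mid p\in X\},\quad S:=\operatorname{conv}\{\bar p\mid p\in X\},\quad D:=S-S,\quad W:=\{u/r\mid(0,u)\in D\}+\mathbb B .$$
For $1\le s\le k$, let $w_s$ be the maximum of $\|b_1\wedge\dots\wedge b_s\|$ over $b_1,\dots,b_s\in W$. Put $w_0:=1$, and $w_s:=w_k$ for $s>k$. Define
$$V_l:=\begin{cases}1&l\le0,\\ \min\{\operatorname{vol}(\pi Z)\mid\pi\in\mathbb Z^{l\times j},\ \operatorname{rank}\pi=l\}&1\le l\le j,\\ V_j\,w_{l-j}&l>j.\end{cases}$$
In particular $V_j=\operatorname{vol}Z$. The *potential* of the state is
$$\Phi:=(Vr^\alpha)^\tau\,(\operatorname{vol}S)^{1-\tau+\eta},\qquad\text{where}\quad V:=\prod_{i\ge0}V_{d'-ik}^{\,2^{-i-1}}.$$
Quantities belonging to a second state carry a tilde.

For all $l$ we have
$$V_{l-1}\lesssim V_l.\tag{3}$$
For $l>j$ this follows from $\mathbb B\subseteq W$. For $1\le l\le j$, the polytope $\pi Z$ contains a primitive lattice segment. Make this segment parallel to a coordinate axis by a unimodular map, and apply (F2).

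The first lemma says that restricting the lattice costs only a constant factor.

**Lemma 3.5** *Let $X$ be a state and $\emptyset\ne\tilde X\subseteq X$. In suitable lattice coordinates on the affine hull of its labels, $\tilde X$ is a state with $\tilde d'-\tilde j\le d'-j$ and $\tilde\Phi\lesssim\Phi$.*

*Proof.* Identify the integer points of this affine hull with $\mathbb Z^{\tilde d'}$, in such a way that the last coordinates span the kernel of $z\mapsto z'$. Let $\tilde j$ be the number of the other coordinates. Then $z'=\iota(\tilde z')$ for an injective integer affine map $\iota$. Keep $r$ and compose $\ell$ with $\iota$. This is a state, and $\tilde W\subseteq W$. The kernel has dimension at most $d'-j$, so $c:=j-\tilde j$ satisfies $\tilde d'\le d'-c$.

We use the following observation. Let $P$ be a polytope with vertices in $\mathbb Z^l\times\mathbb R^s$ whose projection to $\mathbb R^l$ has dimension $l$. Suppose that $P$ contains the image of a polytope $P'\subseteq\mathbb R^{l'}\times\mathbb R^s$ under $(\iota',\mathrm{id})$, where $\iota'$ is an injective integer affine map. Then $\operatorname{vol}P'\lesssim\operatorname{vol}P$. Indeed, adjoining $l-l'$ suitable vertices gives an iterated pyramid in $P$ whose volume is a positive integer multiple of $\frac{(l'+s)!}{(l+s)!}\operatorname{vol}P'$.

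This yields $\operatorname{vol}\tilde S\lesssim\operatorname{vol}S$. For $1\le l\le j$, let $\pi$ attain $V_l$. The map $\pi\iota$ has rank $l'\ge l-c$. It factors as $\iota'\pi'$, with $\pi'\in\mathbb Z^{l'\times\tilde j}$ of rank $l'$ and $\iota'$ as above. By (3) and the observation,
$$\tilde V_{l-c}\lesssim\tilde V_{l'}\le\operatorname{vol}(\pi'\tilde Z)\lesssim V_l .$$
Since $\tilde W\subseteq W$, the bound $\tilde V_{l-c}\lesssim V_l$ extends to all $l$. By (3), $\tilde V_{\tilde d'-ik}\lesssim V_{d'-ik}$ for all $i$. □

The exponent $\alpha$ enters through the effect of shrinking.

**Lemma 3.6** *Consider two states with the same $d'$ and $j$. If $\tilde D\subseteq C\rho D$ and $\tilde r\ge\rho^2r$, for some $\rho\in(0,1]$ and a constant $C\ge1$, then $\tilde V\lesssim\rho^{\,j+k-2\alpha}V$.*

*Proof.* The set $\tilde Z$ lies in a translate of $C\rho(Z-Z)$, and $\tilde W\subseteq C\rho^{-1}W$. By (F2), $\tilde V_l\lesssim\rho^{\chi_j(l)}V_l$, where
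$$\chi_j(l):=\begin{cases}\max\{l,0\}&l\le j,\\ j-\min\{l-j,k\}&l>j.\end{cases}$$
Put $\beta_j:=\sum_{i\ge0}2^{-i-1}\chi_j(d'-ik)$. We must show $\beta_j\ge j+k-2\alpha$. For $j=d'$,
$$\beta_{d'}=d'-\sum_{i\ge0}2^{-i-1}\min\{ik,d'\}=d'-\sum_{l=1}^{d'}2^{-\lceil l/k\rceil}\ge d'+k-2\alpha,$$
because (1) gives $2\alpha=k+\sum_{l=1}^d2^{-\lceil l/k\rceil}$.

Now let $j<d'$. The difference $\chi_{j+1}(l)-\chi_j(l)$ equals 0 for $l\le j$, equals 2 for $j<l\le j+k$, and equals 1 for $l>j+k$. Exactly one index $d'-ik$ lies in the middle range. Its weight $2^{-i-1}$ equals the total weight of the indices in the first range. Hence $\beta_{j+1}-\beta_j=1$, and the claim follows by downward induction on $j$. □

We can now prove the increment step.

**Lemma 3.7** *There are constants $c\in(0,1)$ and $T_0$ with the following property. For every state with $|X|\ge T_0$ and $\operatorname{vol}S>0$ there is a state on a subset $\tilde X\subseteq X$, possibly in new lattice coordinates, such that $|\tilde X|\ge c|X|$ and one of the following holds:*

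*(a) $\tilde d'=d'$, $\tilde j=j$, $\tilde X\ne X$ and $\tilde\Phi/|\tilde X|\le\Phi/|X|$;*

*(b) $2\tilde d'-\tilde j<2d'-j$ and $\tilde\Phi\lesssim\Phi$.*

*Proof.* In each case below we select a subset $\tilde X$ containing a constant fraction of $X$. If its labels do not span $\mathbb R^{d'}$, Lemma 3.5 gives (b). So we may assume that they do.

Put $\nu:=j+k$. By (F1), choose an inner product on $\mathbb R^\nu$ whose unit ball lies between $D$ and $\sqrt\nu D$. Its norm is written $|\cdot|$, and gradients and grids refer to it. We will fix a small constant $\rho_1$, and afterwards a small constant $\rho_2$. Put $\delta:=\rho_1^2$, and call $p\in X$ *deep* if $\bar p+\delta D\subseteq S$.

**Case 1: at least half of the points are not deep.** For each such $p$, separation gives a unit vector $a_p$ with $\langle a_p,s-\bar p\rangle\le\delta$ for all $s\in S$. The point $\bar p+a_p$ then has distance between $1-\delta$ and $1$ from $S$. By (F3), these points meet $\lesssim\rho_1^{1-\nu}$ cubes of a grid of mesh $\rho_1$. So one cube contains $\bar p+a_p$ for all $p$ in a set $\tilde X$ with $|\tilde X|\gtrsim\rho_1^{\nu-1}|X|$.

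For $p,q\in\tilde X$ we have $\langle a_p-a_q,\bar p-\bar q\rangle\ge-2\delta$. Expanding $|(\bar p-\bar q)+(a_p-a_q)|^2\le\nu\delta$ gives
$$|\bar p-\bar q|^2+|a_p-a_q|^2\le(\nu+4)\delta .$$
It follows that
$$-\delta\le\langle a_p,\bar p-\bar q\rangle\le\langle a_p-a_q,\bar p-\bar q\rangle+\delta\lesssim\delta .$$
Thus $\tilde S$ has diameter $\lesssim\rho_1$ and thickness $\lesssim\rho_1^2$ in one direction. Therefore $\tilde D\subseteq C\rho_1D$ and, by (F2), $\operatorname{vol}\tilde S\lesssim\rho_1^{\nu+1}\operatorname{vol}S$.

Keep $r$ and $\ell$. Lemma 3.6 and $\tau(2\alpha+1)=2$ give
$$\tilde\Phi\lesssim\rho_1^{\tau(\nu-2\alpha)+(1-\tau+\eta)(\nu+1)}\Phi=\rho_1^{\nu-1+\eta(\nu+1)}\Phi .$$
The implied constants do not depend on $\rho_1$. We fix $\rho_1$ so small that (a) holds. From now on, constants may depend on $\rho_1$.

For the other cases, let $p$ be deep. Let $\varphi_p$ be the convex function of $(z',u)$ whose epigraph is obtained from $\operatorname{conv}(X\setminus\{p\})+\Gamma$ by deleting $z''$. It is 1-Lipschitz in $u$. As $\bar p$ is interior to $S$, the set $S$ is the convex hull of the other points $\bar q$. Hence $|\varphi_p-\ell|\le r$ on $S$.

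**Case 2: at least half of the points are deep, and every deep point satisfies $t_p+h<\varphi_p(\bar p)+\rho_2^2r$.** Let $\ell_p$ be an affine minorant of $\varphi_p$ that is exact at $\bar p$. It is 1-Lipschitz in $u$, and $\ell_p(\bar q)\le t_q$ for all $q\ne p$. Put $a_p:=\nabla(\ell_p-\ell)/r$. Deepness gives $|a_p|\le2\sqrt\nu/\delta$. So one cube of a grid of mesh $\rho_2$ contains $\bar p+a_p$ for $\gtrsim\rho_2^\nu|X|$ deep points.

For two distinct points $p,q$ among these, adding the assumptions for $p$ and $q$ gives
$$\big(t_q-\ell_p(\bar q)\big)+\big(t_p-\ell_q(\bar p)\big)+2h<r\langle a_p-a_q,\bar p-\bar q\rangle+2\rho_2^2r.\tag{4}$$
The three terms on the left are nonnegative, so the inner product is at least $-2\rho_2^2$. Expanding the square as in Case 1 shows that $|\bar p-\bar q|\lesssim\rho_2$ and that the inner product is at most $\nu\rho_2^2$. The right side of (4) is therefore at most $\tilde r:=(\nu+2)\rho_2^2r$.

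Fix one of these points $p$, let $\tilde X$ consist of the others, and put $\tilde\ell:=\ell_p$. For large $T_0$ we still have $|\tilde X|\gtrsim\rho_2^\nu|X|$. By (4), $h\le\tilde r$ and $0\le t_q-\tilde\ell(\bar q)\le\tilde r$ on $\tilde X$, so we have a state. Lemma 3.6 gives
$$\tilde\Phi\lesssim\rho_2^{\tau(\nu-2\alpha)+2\alpha\tau+(1-\tau+\eta)\nu}\Phi=\rho_2^{\nu+\eta\nu}\Phi .$$
We fix $\rho_2$ so small that (a) holds. From now on, constants may depend on $\rho_2$.

**Case 3: some deep point satisfies $\varphi_p(\bar p)+\rho_2^2r\le t_p+h$.** Put $\tilde X:=X\setminus\{p\}$ and
$$Z'':=\{z''\mid(z'_p,z'',u_p,t_p+h)\in\operatorname{conv}\tilde X+\Gamma\}.$$
This set is nonempty, compact and convex. By independence it contains no integer point, so $j<d'$. By (F4), after a unimodular change of $z''$, the coordinate $z_{j+1}$ varies by $\lesssim1$ on $Z''$.

Put $\tilde j:=j+1$, and keep $r$ and $\ell$. It remains to prove $\tilde\Phi\lesssim\Phi$. Bars keep their old meaning. We first show that, for a constant $C_0$,
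$$(0,\zeta,u)\in\tilde D\subseteq\mathbb R^j\times\mathbb R\times\mathbb R^k\quad\Longrightarrow\quad|\zeta|\le C_0(1+\|u\|/r).\tag{5}$$

Take $q_1,q_2\in\operatorname{conv}\tilde X$ with $\bar q_1-\bar q_2=(0,u)$ whose coordinates $z_{j+1}$ differ by $\zeta$. As $p$ is deep, some $q_3\in\operatorname{conv}\tilde X$ has $\bar q_3=\bar p+\delta(\bar p-\bar q_1)$. With $\delta':=\delta/(1+\delta)$, define
$$s_1:=(1-\delta')q_3+\delta'q_1,\qquad s_2:=(1-\delta')q_3+\delta'q_2+\delta'(0,u,\|u\|).$$
Both points lie in $\operatorname{conv}\tilde X+\Gamma$ and satisfy $\bar s_i=\bar p$. Their $t$-coordinates are at most $t_p+2r+2\|u\|$.

By the assumption of this case, $\operatorname{conv}\tilde X+\Gamma$ also contains a point $s_0$ with $\bar s_0=\bar p$ and $t$-coordinate at most $t_p+h-\rho_2^2r$. Let $\theta:=\rho_2^2r/(4r+4\|u\|)$. The points $(1-\theta)s_0+\theta s_i$, $i=1,2$, have $t$-coordinate at most $t_p+h$. So their $z''$-parts lie in $Z''$. Hence $\theta\delta'|\zeta|\lesssim1$, which is (5).

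By (5), the fibers of $\tilde S$ over $S$ have length at most $C_0$. So $\operatorname{vol}\tilde S\lesssim\operatorname{vol}S$. Clearly $\tilde V_l\le V_l$ for $l\le j$, and $\tilde W\subseteq W$.

Choose $(0,M,rb)\in\tilde D$ with $M$ maximal. Then $b\in W$ and $\operatorname{vol}\tilde Z\le M\operatorname{vol}Z$. To obtain $\tilde V_l\lesssim V_l$ for all $l>j$, it suffices to prove
$$M\tilde w_s\lesssim w_{s+1}\qquad(0\le s\le k).\tag{6}$$
This is immediate if $M\le4C_0$. Otherwise put $\lambda:=4C_0/M<1$.

We claim that $\lambda b\notin\tilde W$. If not, $\lambda rb=u_0+rb_0$ with $(0,0,u_0)\in\tilde D$ and $\|b_0\|\le1$. As $\tilde D$ is convex and symmetric, $(0,2C_0,rb_0/2)\in\tilde D$, which contradicts (5).

So there is $a\in\mathbb R^k$ with $|a^Tb'|\le1$ for all $b'\in\tilde W$ and $a^Tb\ge M/(4C_0)$. Since $\mathbb B\subseteq\tilde W$, we have $\|a\|\le1$. Let $b_1,\dots,b_s\in\tilde W$ attain $\tilde w_s$. Contracting $b\wedge b_1\wedge\dots\wedge b_s$ with $a$ gives
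$$(a^Tb)\,b_1\wedge\dots\wedge b_s+\sum_{i=1}^s(-1)^i(a^Tb_i)\,b\wedge b_1\wedge\dots\wedge\widehat{b_i}\wedge\dots\wedge b_s .$$
This expression has norm at most $w_{s+1}$, and it vanishes if $s=k$. Therefore $(a^Tb)\tilde w_s\le w_{s+1}+s\,w_s$. This proves (6), and (b) holds. □

**Theorem 3.8** *Let $\eta\in(0,\tau)$, $T\ge1$ and $h,\sigma\in(0,1]$. Let $X\subseteq\mathbb Z^d\times\Omega\times[-m-3,m+3]$ be $h$-independent, and let its $u$-coordinates be $(T,\sigma)$-spread. Then*
$$|X|\lesssim h^{-\alpha\tau}\sigma^{-(1-\tau+\eta)}.$$

*Proof.* Put $T_1:=\max\{T_0,T/c\}$. We may assume $|X|\ge T_1$. Restrict the lattice to the affine hull of the labels, and start with $j=0$, $r=m+3$ and $\ell=0$. This state has $\Phi\lesssim1$.

Apply Lemma 3.7 until fewer than $T_1$ points remain. This is possible because the spread property keeps $\operatorname{vol}S$ positive. Alternative (b) occurs at most $2d$ times. So the final state $X^*$ satisfies
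$$T\le|X^*|<T_1,\qquad\Phi^*/|X^*|\lesssim1/|X| .$$
By (3), $V^*\gtrsim(\operatorname{vol}Z^*)^{1/2}\gtrsim1$. Using $r^*\ge h$ and $1-\tau+\eta\le1$, we get
$$\Phi^*\gtrsim h^{\alpha\tau}\big((\operatorname{vol}Z^*)^{\tau/2}\operatorname{vol}S^*\big)^{1-\tau+\eta}\ge h^{\alpha\tau}\sigma^{1-\tau+\eta}.$$
The two estimates give the claim. □

### 3.4 Complexity of `MOSAND`

**Proposition 3.9** *Let $\eta>0$ and let $C_\eta$ be large enough. Then the expected number of rounds of* `Refine`$(h,\mu)$ *is $\lesssim\log(2/\mu)$.*

*Proof.* Consider one round, conditioned on the past. Apply Lemma 3.4 and Theorem 3.8 with a parameter $\eta'$ much smaller than $\eta$. With probability at least $15/16$, both sets $X$ of Lemma 3.2 satisfy
$$\frac{|X|}N\lesssim\frac{h^{-\alpha\tau}}N\Big(\frac{N^{1+\eta'}}\mu\Big)^{1-\tau+\eta'}\le\Big(\frac{h^{-\alpha}\mu^{1/2-\alpha}}N\Big)^\tau N^{3\eta'}\mu^{-\eta'}.$$
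Here we used $1-\tau=\tau(\alpha-\frac12)$. By the choice of $N$, this gives $|X|\le N/16$ if $\eta'$ is small and $C_\eta$ is large. So the expected fraction of essential points is at most $3/16$.

By symmetry, $u_N$ is essential with probability at most $3/16$. This probability is the expected fraction of the volume of $E$ that remains after the first $N-1$ calls. Each round therefore reduces the expected volume of $E$ by a factor of at least 4. More than $i$ rounds occur with probability at most $4^{-i}\operatorname{vol}(\Omega)/\mu$, and the claim follows. □

**Theorem 3.10** *Fix $m\ge2$, $d\ge0$ and $\eta>0$. For every feasible instance of* (MOMIC) *with objective values in $[0,1]^m$ and every $\varepsilon\in(0,\frac12]$,* `MOSAND` *(run with a suitably smaller value of $\eta$) returns*

*(a) a sandwich of hypervolume gap at most $\varepsilon$ after an expected number of $\lesssim\varepsilon^{-\alpha-\eta}$ calls;*

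*(b) a sandwich of width at most $\varepsilon$ after an expected number of $\lesssim\varepsilon^{-(m-1)+\gamma-\eta}$ calls, where $\gamma\ge\frac13\,2^{-d/(m-1)}$.*

*Proof.* Every point of $[0,1]^m$ has $\|u\|\le\sqrt m$. Logarithmic factors are absorbed by decreasing $\eta$.

(a) At the end, the set $\{u\in\Omega\mid U(u)-L(u)>3h\}$ has volume at most $\varepsilon'/h$ for every $h$ used. Moreover $U-L\lesssim1$ on $\Omega$. Summing over the dyadic levels bounds the hypervolume gap by
$$\sqrt m\int_\Omega(U-L)\lesssim\varepsilon'\log(1/\varepsilon').$$
This is at most $\varepsilon$ for small $c_0$. For $\mu=\varepsilon'/h$ we have $h^{-\alpha}\mu^{1/2-\alpha}=(\varepsilon')^{-\alpha}\mu^{1/2}\le(\varepsilon')^{-\alpha}$. Proposition 3.9 now bounds the number of calls.

(b) On termination the width is at most $5h=\varepsilon$. For $\mu=h^\gamma$ we have $h^{-\alpha}\mu^{1/2-\alpha}=h^{-k+\gamma}$, which bounds the cost of `Refine`.

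The gap is 2-Lipschitz. So the points called in the final loop are more than $2h$ apart, and the balls of radius $h$ around them lie in the set $E$ left by `Refine`. There are thus $\lesssim\mu h^{-k}=h^{-k+\gamma}$ of them.

Finally, (1) gives $k-\alpha=\frac k2\,2^{-q}(1-\frac s{2k})\ge\frac k2\,2^{-d/k}$, while $\alpha+\frac12\le\frac32k$. This is the bound on $\gamma$. □

Part (a) contains a mixed integer analogue of the approximation theorems of [5, 11]. Up to hypervolume $\varepsilon$, every instance lies between two multiobjective mixed integer *linear* problems with the same $d$ integer variables. The inner one has $\lesssim\varepsilon^{-\alpha-\eta}$ generators, and the outer one has $\lesssim\varepsilon^{-\alpha-\eta}$ inequalities.

## 4 Results on Worst-Case Instances

Our lower bounds hold for much more than the calls of Definition 2.2. An *evaluation* reveals $f$ and $g$, with all their derivatives, at one point of $B$. In addition, a method may receive for free any true statements that remain true when $f$ and $g$ are increased. Examples are valid inequalities, lower bounds on optimal values, and infeasibility of subproblems. The output must be a sandwich for every instance consistent with the information received. We call such a method, deterministic or randomized, *certifying*.

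A call costs one evaluation. So does an optimal solution of any continuous or mixed integer subproblem that is monotone in $f$ and $g$.

In Sections 4.1 and 4.2, all objective vectors considered are bounded by a constant. A fixed map $y\mapsto\frac12e+cy$ moves them into $[0,1]^m$ and affects only constants, so we omit it.

### 4.1 Results for the hypervolume gap

Let $h>0$ be small, and put $M_l:=h^{-2^{-\lceil l/k\rceil}}$ for $1\le l\le d+k$. Then $M_{l+k}=M_l^{1/2}$ and $\prod_lM_l=h^{-\alpha}$. Define linear forms in $(z,u)\in\mathbb R^d\times\mathbb R^k$ by
$$\xi_l:=M_lu_l\quad(1\le l\le k),\qquad\xi_{l+k}:=M_{l+k}(\xi_l-z_l)\quad(1\le l\le d).$$
Put
$$F(z,u):=h\|\xi(z,u)\|^2,\qquad v(u):=\min_{z\in\mathbb Z^d}F(z,u)\quad\text{for }u\in[-1,1]^k .$$
The function $F$ splits into $k$ independent *chains* of indices that are congruent modulo $k$. In chain $i$, the coefficient of $u_i$ in $\xi_l$ is $M_iM_{i+k}\cdots M_l=1/(hM_l)$. For small $h$, the sum $M_l^2+M_{l+k}^2+\cdots$ along a chain is at most $2M_l^2$.

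Let $\mathcal A:=\{a\in\mathbb Z^{d+k}\mid|a_l|\le M_l/8\text{ for all }l\}$, so that $|\mathcal A|\gtrsim h^{-\alpha}$. For $a\in\mathcal A$ put $z(a):=(a_1,\dots,a_d)$ and
$$R_a:=\{u\mid|\xi_l(z(a),u)-a_l|\le\tfrac14\text{ for }d<l\le d+k\}.$$
This is a box with side lengths $hM_l/2$ for $d<l\le d+k$. Its volume is $2^{-k}h^\alpha$.

**Lemma 4.1** *For small $h$ the following hold.*

*(a) Every minimizer in the definition of $v(u)$ satisfies $|\xi_l|\le M_l$ for all $l$. There is a constant $\kappa>0$ such that, for $u,u'\in[-1,1]^k$ and $t,t'\in\mathbb R$,*
$$Au'+\kappa t'e\le Au+\kappa te\quad\Longrightarrow\quad t-v(u)\ge t'-v(u')+\|u-u'\|.\tag{7}$$

*(b) Let $a\in\mathcal A$ and $u\in R_a$. Then $u\in[-1,1]^k$ and $\|\xi(z(a),u)-a\|_\infty\le\frac14$. Moreover $F(z,u)\ge F(z(a),u)+h$ for all integer $z\ne z(a)$. The boxes $R_a$ are pairwise disjoint.*

*Proof.* (a) The bound on $\xi_l$ is clear for $l\le k$. Suppose that $|\xi_{l+k}|>M_{l+k}$. Choose $z_l,z_{l+k},\dots$ anew by successive rounding. The tail $\xi_{l+k}^2+\xi_{l+2k}^2+\cdots$ then drops to at most $M_{l+k}^2/2$, contradicting minimality.

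At a minimizer we thus have $|\partial F/\partial u_i|=2|\sum\xi_l/M_l|\le2(d+1)$, where the sum runs over chain $i$. As $v$ is the minimum of finitely many smooth functions, it is Lipschitz with a constant $\lesssim1$.

The left side of (7) gives $\kappa(t-t')\ge\max_i(A(u'-u))_i\gtrsim\|u-u'\|$. For small $\kappa$ this implies the right side.

(b) If $|\xi_l-a_l|\le\frac14$, then $|\xi_l|\le M_l/4$. For $l>k$ this means $|\xi_{l-k}-a_{l-k}|\le\frac14$, and for $l\le k$ it means $|u_l|\le\frac14$. Downward induction gives the first two claims.

Suppose that $z$ first differs from $z(a)$ in some chain at index $l$. Then $\xi_{l+k}(z,u)^2\ge\frac9{16}M_{l+k}^2$. For $z(a)$, the whole tail from $l+k$ on is at most $\frac18M_{l+k}^2$. This proves the inequality.

So $u\in R_a$ determines $z(a)$ as the unique minimizer, and then it determines the other entries of $a$. □

We perturb $F$ by disjoint bumps, as is classical for entropy lower bounds [11]. Fix a smooth function $\psi\ge0$ with support in $(-\frac12,\frac12)^{d+k}$ and Hessian of norm at most one. Let it equal a constant $\psi_0\in(0,\frac18]$ on $[-\frac14,\frac14]^{d+k}$. For $J\subseteq\mathcal A$ put
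$$F_J:=F+h\sum_{a\in J}\psi(\xi-a).$$
The bumps have disjoint supports, so $F_J$ is convex.

**Test instance 4.2** *With $|z_l|\le M_l+1$ as box constraints, consider*
$$\min\ Au+\kappa F(z,u)e\quad\text{s.t.}\quad|\xi_l(z,u)|\le M_l\ \ \forall l,\quad u\in[-1,1]^k,\quad z\in\mathbb Z^d.\tag{T1}$$

The objectives are convex quadratic, and $0\le F\le d+k$ on the feasible set.

**Theorem 4.3** *For all $m\ge2$, $d\ge0$ and small $\varepsilon$ there is an instance on which every certifying method needs $\gtrsim\varepsilon^{-\alpha}$ evaluations to reach hypervolume gap $\varepsilon$.*

*Proof.* Consider a run on (T1) with at most $|\mathcal A|/2$ evaluations. Let $J$ be the set of bumps whose supports contain no evaluated point, so $|J|\ge|\mathcal A|/2$. Replacing $F$ by $F_J$ gives a consistent instance, with upper image $Y_J$. Hence $Y^{out}\setminus Y^{in}\supseteq Y\setminus Y_J$.

Let $a\in J$, let $u$ lie in the box concentric with $R_a$ of half its size, and let $v(u)\le t<v(u)+\psi_0h$. Then $y:=Au+\kappa te\in Y$.

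Suppose that $y\in Y_J$, witnessed by a feasible point $(z',u')$. By (7),
$$F_J(z',u')-v(u')+\|u-u'\|<\psi_0h .$$
In particular $\|u-u'\|<h/8$, so $u'\in R_a$. But then Lemma 4.1 (b) gives $F_J(z',u')\ge v(u')+\psi_0h$, a contradiction.

Thus $Y\setminus Y_J$ contains a set of volume $\gtrsim|J|h^{\alpha+1}\gtrsim h$ in a fixed bounded region. Choose $h$ as a large constant multiple of $\varepsilon$. □

Theorems 3.10 (a) and 4.3 show that $\alpha$ is the exact exponent. By Remark 2.3, it is also the exact exponent for the number of continuous convex subproblems, when the integer ranges are polynomial in $1/\varepsilon$.

### 4.2 Results for the width

The width is sensitive to the rare integer points that lie very close to a curved constraint. The same effect produces lattice polytopes with many vertices [1].

**Theorem 4.4** *Let $d\ge m$ and $Q:=\lfloor(d-1)/(m-1)\rfloor$. For small $\varepsilon$ there is an instance on which every certifying method needs*
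$$\gtrsim\varepsilon^{-(m-1)+1/(2^Q-1)}$$
*evaluations to reach width $\varepsilon$. Moreover $1/(2^Q-1)\le4\cdot2^{-d/(m-1)}$.*

*Proof.* Use the construction of Section 4.1 with $(Q-1)k$ in place of $d$, and put $\varrho:=hM_{Qk}=h^{1-2^{-Q}}$. The boxes $R_a$ are then disjoint cubes of side $\varrho/2$, and $|\mathcal A|\gtrsim\varrho^{-k}$. The center $u(a)$ of $R_a$ is linear in $a$.

For $\theta\in[0,\varrho)$ consider
$$\min\ Au(a)+\kappa\varrho z_0e\quad\text{s.t.}\quad F(z(a),u(a))+\theta\le\varrho z_0,\quad a\in\mathcal A,\quad z_0\in\mathbb Z\cap[0,(Qk+2)/\varrho].\tag{T2}$$
This is an instance of (MOMIC) with $Qk+1\le d$ integer variables. Any further ones are fixed to zero.

Call $a$ *critical* if $0\le\varrho z_0-v(u(a))-\theta<\psi_0h$ for some integer $z_0$. By averaging, there is a $\theta$ for which the number of critical vectors is at least
$$|\mathcal A|\psi_0h/\varrho\gtrsim\varrho^{-k+1/(2^Q-1)}.$$

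With fewer evaluations, the bump of some critical $a$ is missed. Replacing $F$ by $F_{\{a\}}$ in the constraint gives a consistent instance in which $(a,z_0)$ is infeasible.

Let $y\in Y$ be the objective vector of $(a,z_0)$. Suppose that a feasible point $(a',z_0')$ of the new instance has an objective vector at most $y+\frac14\kappa\varrho e$. By (7),
$$\theta+\psi_0h+\varrho/4>\theta+\|u(a)-u(a')\|.$$
For small $h$ this forces $a'=a$. Then $z_0'\le z_0$, which is infeasible. So the width is $\gtrsim\varrho$, and we choose $\varrho$ as a large constant multiple of $\varepsilon$.

The last claim follows from $Q\ge\max\{1,d/k-1\}$. □

For $d=m\ge3$, the width needs an exponent of at least $m-2$, whereas $\alpha=(6m-5)/8$. So for $d=m\ge6$ the two quality measures have different exponents. This does not happen for continuous convex problems.

### 4.3 Results for pure scalarization methods

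A *pure scalarization method* repeatedly chooses a nondecreasing quasiconvex function $\Psi:\mathbb R^m\to\mathbb R\cup\{\infty\}$ and minimizes $\Psi(f(x))$ over the feasible set. It learns only an optimal objective vector, or that the optimal value is infinite. This covers the weighted sum, $\varepsilon$-constraint and reference point scalarizations.

**Proposition 4.5** *If $d\ge m$, a pure scalarization method needs $\gtrsim\varepsilon^{-(m-1)}$ subproblems in the worst case to guarantee width $\varepsilon$.*

*Proof.* For $M\in\mathbb N$ let $Y_0:=\{z/M\mid z\in\mathbb Z^m_+,\ e^Tz=M\}$. For each of the $\binom{M-1}{m-1}$ such vectors with $z\ge e$, put $y^z:=(z+(\frac12,\dots,\frac12,-\frac12)^T)/M$. Rounding down shows that $y^z+e/(4M)\notin Y_0+\mathbb R^m_+$.

Both $Y_0$ and $Y_0\cup\{y^z\}$ are image sets of linear instances with at most $m$ integer variables. For the second set, take $b\in\{0,1\}$, an integer vector $x\ge0$ with $e^Tx=Mb$, and the objective $x/M+(1-b)y^z$. Then eliminate $x_m$.

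The segment between two distinct points $y^z$ and $y^{z'}$ meets $Y_0+\mathbb R^m_+$. Indeed, it contains $y:=y^z+w/(2M)$ for a primitive integer vector $w$ with $e^Tw=0$. Such a vector has at least two odd entries. So $My\ge0$ has coordinate sum $M+(m-2)/2$, and at most $m-2$ of its entries are fractional, each with fractional part $\frac12$. Hence $e^T\lfloor My\rfloor\ge M$.

Now run the method on $Y_0$. Each set $\{\Psi<\min_{Y_0}\Psi\}$ is convex and disjoint from $Y_0+\mathbb R^m_+$, so it contains at most one point $y^z$. After fewer than $\binom{M-1}{m-1}$ subproblems, some $Y_0\cup\{y^z\}$ is consistent with all answers. The width is then at least $1/(4M)$. □

## 5 Conclusions

For any fixed numbers of objectives and integer variables, we have determined the exponent of the number of subproblems needed to certify a given hypervolume gap. A simple rule for the scalarization parameters attains it: sample them where the gap is still large, and combine all answers in the joint space of integer variables and objectives.

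Several questions remain open. For the width and $d\ge m$, the distance of the optimal exponent from $m-1$ is known only up to a factor of 12. We do not know whether the factor $\varepsilon^{-\eta}$ or the randomization can be removed. Finally, our constants are large, and we make no claim about practical performance.

## References

[1] G. E. Andrews. A lower bound for the volume of strictly convex bodies with many boundary lattice points. *Trans. Amer. Math. Soc.*, 106:270–279, 1963.

[2] M. Baes, T. Oertel, and R. Weismantel. Duality for mixed-integer convex minimization. *Math. Program.*, 158:547–564, 2016.

[3] A. Basu, H. Jiang, P. Kerger, and M. Molinaro. Information complexity of mixed-integer convex optimization. arXiv:2308.11153.

[4] A. Basu and T. Oertel. Centerpoints: A link between optimization and convex geometry. *SIAM J. Optim.*, 27:866–889, 2017.

[5] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 16:852–853, 1975.

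[6] A. Cevallos, S. Weltge, and R. Zenklusen. Lifting linear extension complexity bounds to the mixed-integer setting. arXiv:1712.02176.

[7] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42:488–499, 1995.

[8] M. De Santis, G. Eichfelder, J. Niebling, and S. Rocktäschel. Solving multiobjective mixed integer convex optimization problems. *SIAM J. Optim.*, 30:3122–3145, 2020.

[9] E. Diessel. An adaptive patch approximation algorithm for bicriteria convex mixed-integer problems. *Optimization*, 71, 2022.

[10] J.-P. Doignon. Convexity in cristallographical lattices. *J. Geom.*, 3:71–85, 1973.

[11] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10:227–236, 1974.

[12] M. A. Duran and I. E. Grossmann. An outer-approximation algorithm for a class of mixed-integer nonlinear programs. *Math. Program.*, 36:307–339, 1986.

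[13] G. Eichfelder and L. Warnow. A hybrid patch decomposition approach to compute an enclosure for multi-objective mixed-integer convex optimization problems. *Math. Methods Oper. Res.*, 100, 2024.

[14] B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 25:569–590, 2001.

[15] R. Kannan and L. Lovász. Covering minima and lattice-point-free convex bodies. *Ann. of Math.*, 128:577–602, 1988.

[16] I. Lammel, K.-H. Küfer, and P. Süss. An approximation algorithm for multiobjective mixed-integer convex optimization. *Math. Methods Oper. Res.*, 100, 2024.

[17] H. T. Pham and D. Zakharov. Sharp bound for the Erdős–Straus non-averaging set problem. arXiv:2410.14624.

[18] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, 2nd edition, 2014.

[19] L. Warnow. A common quality theory for approximations of the nondominated set in multi-objective optimization. arXiv:2612.38840.
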